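# WHY DO TWO PHASES BEAT EVERY FIXED MIXTURE? A SIGN-CHANGE PROOF OF THE EXACT BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why can a single change of data weights beat every fixed mixture, right up to the point where no schedule helps? Anonymous (2026) proved that, for two mirror sources in quadratic learning, balanced mixing is optimal among all measurable schedules exactly when $\varepsilon\ge e^{-2B\cos\phi}$. Their improving schedule comes from a tuned perturbation and a second-order expansion. We give a shorter proof of the full theorem that uses neither. Favor one source, then favor the other by the same amount, and slide the switching time across the budget. The two extreme schedules are mirror images, so some intermediate one has a transition matrix with orthogonal columns. For that schedule, the inequality proving optimality above the boundary becomes an equality, and its sign gives a strict gain below the boundary. The same schedules attain the known gain ceiling on an explicit interval, without the implicit function theorem or a computer certificate.

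## 1 INTRODUCTION

A curriculum shows the value of training order only if it beats the best fixed mixture at the same budget. Anonymous (2026, Theorem 2) settled this comparison for two quadratic sources at an acute angle $\phi$. The initial error has mass one along their bisector and mass $\varepsilon$ perpendicular to it. At budget $B$, no schedule improves on balanced mixing if $\varepsilon\ge e^{-2B\cos\phi}$. Otherwise two mixed phases improve on every fixed mixture.

The two directions of the original proof differ in difficulty. The lower bound is short, and most of the work goes into the improving schedule. That construction differentiates the transition matrix in a small amplitude and tunes the ratio of the two phases to cancel a weighted integral. It then uses parity to control the remainders and proves that a second-order coefficient is positive.

We show that these steps can all be dropped. For every schedule, the excess risk over balance is bounded below by a product of two factors, with equality when the columns of the transition matrix are orthogonal. The first factor is positive for any schedule other than balance. The second is positive above the boundary. Below the boundary, it is negative for every schedule of small enough amplitude. It therefore suffices to find one small nonzero schedule with orthogonal columns, and a sign change supplies it. The schedule does not have to be computed, and no expansion is taken.

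The complete proof consists of Proposition 1 and the two paragraphs following Theorem 2. Its tools are Jensen's inequality, Liouville's formula, and the intermediate value theorem. The remaining results are further uses of the same construction.

## 2 Related work

**The original proof.** The model, the boundary, the gain ceiling, and the extension to aligned targets are due to Anonymous (2026), whose proof is the only earlier one we know. Our lower bound is theirs in normalized and factored form. In particular, the Jensen comparison, the derivative of $y^2-x^2$, and the determinant bound come from that paper, and we reprove them here. That paper also aims for orthogonal columns and observes the reflection symmetry, which it uses to remove Taylor terms. It obtains exact orthogonality from the implicit function theorem and, at one geometry, from sign conditions verified by interval arithmetic. Our contribution is to apply the reflection to the two ends of a path of schedules. This gives exact orthogonality at every amplitude and makes the perturbation analysis unnecessary.

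**Comparison with control approaches.** Agrachev and Motta (2023) compute maximal Lyapunov exponents of switched systems on $SL_2(\mathbb R)$ through Pontryagin's principle. Appendix A uses the same standard formula for $2\times2$ exponentials as their Lemma 4.18. Wen et al. (2026) derive optimal data schedules for noisy quadratics with diagonal covariances and a cap on one source. The effect studied here instead comes from noncommuting sources without noise.

**Classical tools.** The sign change is the one-dimensional Borsuk–Ulam argument (see Matoušek, 2003). Reflections are also an established way to detect loss of optimality in geometric control, through Maxwell points (Moiseev and Sachkov, 2008). We need no theorem from either subject.

## 3 MODEL AND THE STATIC COMPARATOR

**Sources, schedules, and risk.** Fix $B>0$, $0<\phi<\pi/2$, $\rho,\varepsilon\ge0$, and an orthonormal basis $(u,v)$ of the plane. The sources have generators $v_\pm v_\pm^\top+\rho I$, where $v_\pm=\cos(\phi/2)\,u\pm\sin(\phi/2)\,v$. Weight $p\in[0,1]$ on $v_-$ and $1-p$ on $v_+$ gives

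$$G(z)=\begin{pmatrix}a&z\\ z&d\end{pmatrix},\qquad a=\rho+\cos^2\tfrac\phi2,\quad d=\rho+\sin^2\tfrac\phi2,\quad z=(1-2p)h,\quad h=\tfrac12\sin\phi .$$

Put $c=a-d=\cos\phi$. The proof of the boundary uses only $c>0$ and $h>0$, so it also covers the general common-diagonal form in Anonymous (2026, Appendix A).

A *schedule* is a measurable function $z:[0,B]\to[-h,h]$. It is *static* if it is constant, and *balance* is $z\equiv0$. A constant phase is *mixed* if $|z|<h$. The transition $\Phi$ is the absolutely continuous solution of $\Phi'=-G(z(t))\Phi$ with $\Phi(0)=I$. The initial error has second moment $S=uu^\top+\varepsilon vv^\top$, so the risk is

$$\mathcal R=\tfrac12\operatorname{tr}\big(\Phi(B)S\Phi(B)^\top\big)=\tfrac12\big(\|f\|^2+\varepsilon\|g\|^2\big),\qquad f=\Phi(B)u,\quad g=\Phi(B)v .$$

**Removing the slow rate.** Subtracting $dI$ from the generator multiplies every risk by the same factor $e^{2dB}$. From now on we therefore take

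$$G(z)=\begin{pmatrix}c&z\\ z&0\end{pmatrix},\qquad\text{and write}\qquad \kappa=e^{-2cB}. \tag{1}$$

Balance then has $\|f\|^2=\kappa$ and $\|g\|^2=1$, with risk $\mathcal R_{\rm bal}=\frac12(\kappa+\varepsilon)$.

**Proposition 1 (Best static mixture).** *Every static schedule has risk at least $\mathcal R_{\rm bal}$.*

*Proof.* For a constant symmetric $G$ and a unit vector $w$, Jensen's inequality in an eigenbasis of $G$ gives $\|e^{-BG}w\|^2=w^\top e^{-2BG}w\ge e^{-2Bw^\top Gw}$. Taking $w=u$ and $w=v$ gives $\|f\|^2\ge\kappa$ and $\|g\|^2\ge1$. □

## 4 THE BOUNDARY AND THE ATTAINABLE GAIN

**Theorem 2 (Exact boundary; Anonymous, 2026).** *Balance minimizes risk among all measurable schedules if and only if*

$$\boxed{\varepsilon\ge\kappa=e^{-2B\cos\phi}.}$$

*If $\varepsilon<\kappa$, some schedule with two mixed phases has strictly smaller risk than every static mixture. Thus, for $0<\varepsilon<1$, balance is optimal exactly when $B\ge\log(1/\varepsilon)/(2\cos\phi)$.*

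**Why no schedule helps when $\varepsilon\ge\kappa$.** Take any schedule and put $\lambda=\|g\|^2$. The coordinates $(x,y)$ of $\Phi(t)v$ start at $(0,1)$ and satisfy $x'=-cx-zy$ and $y'=-zx$ almost everywhere. Hence $(y^2-x^2)'=2cx^2$, and

$$\lambda\ \ge\ y(B)^2-x(B)^2\ =\ 1+2c\int_0^Bx^2\,dt\ \ge\ 1. \tag{2}$$

If $\lambda=1$, then $x\equiv0$, so $y\equiv1$ and $z=-x'=0$ almost everywhere. Every schedule other than balance therefore has $\lambda>1$.

Since $\operatorname{tr}G=c$, Liouville's formula says that the parallelogram spanned by $f$ and $g$ has area $e^{-cB}$. Thus $\|f\|^2\ge\kappa/\lambda$, with equality exactly when $f\perp g$. It follows that

$$2(\mathcal R-\mathcal R_{\rm bal})\ \ge\ \frac\kappa\lambda+\varepsilon\lambda-\kappa-\varepsilon\ =\ (\lambda-1)\Big(\varepsilon-\frac\kappa\lambda\Big),\qquad\text{with equality if } f\perp g. \tag{3}$$

When $\varepsilon\ge\kappa$, both factors are nonnegative, so balance is optimal.

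**Why one switch helps when $\varepsilon<\kappa$.** Choose $0<\gamma<h$ with $\varepsilon e^{2\gamma B}<\kappa$. For $\tau\in[0,B]$, use $z=\gamma$ until time $\tau$ and $z=-\gamma$ afterward:

$$\Phi(B)=e^{-(B-\tau)G(-\gamma)}\,e^{-\tau G(\gamma)}. \tag{4}$$

Since $G(\pm\gamma)\succeq-\gamma I$, each of these schedules has $1<\lambda\le e^{2\gamma B}$. The product in (3) is therefore strictly negative for every $\tau$.

Replacing $z$ by $-z$ conjugates $\Phi$ by the reflection $\operatorname{diag}(1,-1)$, which changes the sign of $f^\top g$. The schedules with $\tau=0$ and $\tau=B$ are negatives of each other. By the intermediate value theorem, $f^\top g=0$ for some $\tau$. There (3) is an equality, so $\mathcal R<\mathcal R_{\rm bal}$. By Proposition 1, this schedule beats every static mixture, and in particular both phases have positive length. This completes the proof of Theorem 2. □

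**What the argument also gives.** Above or on the boundary, $\lambda>1$ makes both factors in (3) positive, so balance is the unique optimum up to null sets. Below it, the admissible amplitudes are explicit. At $\phi=45^\circ$, $B=2$, and $\varepsilon=0.01$, every $\gamma\in(0,h)$ qualifies.

The phases can also be given equal lengths, as in the original witness. Use $z=\gamma\cos\theta$ on the first half and $z=\gamma\sin\theta$ on the second, and move $\theta$ from $0$ to $\pi$. This path also avoids balance and joins a schedule to its negative, so the same argument applies.

**The size of the gain.** Let $\mathcal R^*_2$ and $\mathcal R^*_{\rm all}$ denote the infimal risks over at most two phases and over all schedules. Anonymous (2026, Theorem 3) showed that they agree, with an exact value, when $r=\varepsilon/\kappa$ lies in some interval ending at one. The schedules (4) give such an interval explicitly.

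**Theorem 3 (An explicit attainment interval).** *The equation*

$$\sinh\tau\,\coth(B-\tau)+\cos(2\phi)\,(\cosh\tau-1)=1$$

*has a unique root $\tau_*\in(0,B)$. Define*

$$r_0=\exp\big\{2cB-2\operatorname{arsinh}\big(2c\sinh(B-\tau_*)\big)\big\}.$$

*Then $r_0<1$, and for every $r\in[r_0,1]$,*

$$\mathcal R^*_{\rm all}=\mathcal R^*_2=\sqrt{\varepsilon\kappa},\qquad \frac{\mathcal R_{\rm bal}}{\mathcal R^*_{\rm all}}=\frac{1+r}{2\sqrt r}. \tag{5}$$

Before the normalization (1), the optimal risk is $\sqrt\varepsilon\,e^{-(1+2\rho)B}$. At $r=1-\xi$, the ratio in (5) is $1+\xi^2/8+O(\xi^3)$. Appendix A proves the theorem by showing that the orthogonalizing switch time is unique, and hence continuous in $\gamma$.

For example, at $45^\circ$ and $B=2$ the equation reads $\sinh\tau=\tanh(2-\tau)$, and the interval contains $[4/5,1]$. The earlier certificate at this geometry covered $[7/8,1]$ using 800 interval-arithmetic boxes (Anonymous, 2026, Corollary 13).

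## 5 Does the proof survive a change of target?

It does when the target is diagonal in the basis $(u,v)$. We recover the shifted boundary of Anonymous (2026, Theorem 7) without a second perturbation calculation.

**Proposition 4 (Aligned targets).** *Let the risk be $\frac12\operatorname{tr}(Q\Phi(B)S\Phi(B)^\top)$, where $Q=\operatorname{diag}(q_f,q_s)\succ0$. Balance is optimal among all schedules if and only if $\varepsilon\ge\kappa_Q:=(q_f/q_s)\kappa$. Otherwise two mixed phases beat every static mixture.*

*Proof.* Rescale so that $Q=\operatorname{diag}(q,1)$, and redefine $f=Q^{1/2}\Phi(B)u$ and $g=Q^{1/2}\Phi(B)v$. Balance has $\|f\|^2=\kappa_Q$ and $\|g\|^2=1$. Now $\lambda=qx(B)^2+y(B)^2$, so (2) and its strictness still hold. The squared area is $\kappa_Q$, so (3) holds with $\kappa_Q$ in place of $\kappa$. This proves optimality for $\varepsilon\ge\kappa_Q$.

Suppose $\varepsilon<\kappa_Q$. In (4), $\lambda\to1$ uniformly in $\tau$ as $\gamma\to0$, so a small $\gamma$ gives $\varepsilon\lambda<\kappa_Q$ for all $\tau$. The reflection commutes with $Q$, and the sign change again yields a schedule that beats balance. Finally, a static schedule has $\|f\|^2\ge q\,(u^\top e^{-BG}u)^2\ge\kappa_Q$ by Jensen's inequality, and $\lambda\ge1$. Balance thus remains the best static mixture. □

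## 6 INTERPRETATION AND LIMITATIONS

The threshold is the point at which balanced training ends with equal error in its two directions. A schedule with orthogonal columns multiplies the slow error by $\lambda>1$ and divides the fast error by the same factor. For $\lambda$ near one, this exchange pays exactly when the fast direction still holds more error.

The proof needs two dimensions, common diagonals, and an aligned second moment and target. We do not revisit the perturbation bounds or stochastic results of Anonymous (2026). We also do not claim that the interval in Theorem 3 is maximal, or that the schedules (4) are optimal outside it.

## A THE SWITCH TIME AND THE ATTAINMENT INTERVAL

Theorem 2 does not depend on this appendix. For $0<\gamma\le h$ and $0\le\tau\le B$, put

$$\omega=\sqrt{c^2+4\gamma^2},\qquad m=\frac{c^2-4\gamma^2}{\omega^2}\in(-1,1),\qquad \alpha=\omega\tau,\qquad\beta=\omega(B-\tau).$$

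**Lemma 5 (The orthogonalizing switch is unique).** *For each $\gamma\in(0,h]$, exactly one $\tau\in[0,B]$ makes the columns of (4) orthogonal. It is the unique root in $(0,B)$ of*

$$\sinh\alpha\,\coth\beta+m(\cosh\alpha-1)=1, \tag{6}$$

*and at this root*

$$\sinh(cB+\log\lambda)=\frac{2c}{\omega}\sinh\beta. \tag{7}$$

*Proof.* Write $G(\pm\gamma)=\frac12(cI+\omega N_\pm)$, where

$$N_\pm=\frac1\omega\begin{pmatrix}c&\pm2\gamma\\ \pm2\gamma&-c\end{pmatrix},\qquad N_\pm^2=I,\qquad N_+N_-+N_-N_+=2mI.$$

Then $e^{-sN_\pm}=\cosh s\,I-\sinh s\,N_\pm$. The matrix $M=N_--mN_+$ anticommutes with $N_+$, so $e^{-\alpha N_+/2}Me^{-\alpha N_+/2}=M$. The Gram matrix $\Gamma=\Phi(B)^\top\Phi(B)$ therefore satisfies

$$\begin{aligned}
e^{cB}\Gamma&=e^{-\alpha N_+/2}\,e^{-\beta N_-}\,e^{-\alpha N_+/2}\\
&=(\cosh\beta\,I-m\sinh\beta\,N_+)\,e^{-\alpha N_+}-\sinh\beta\,M\\
&=(\cosh\alpha\cosh\beta+m\sinh\alpha\sinh\beta)\,I-KN_+-\sinh\beta\,N_-,
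\end{aligned}$$

where $K=\sinh\alpha\cosh\beta+m\sinh\beta\,(\cosh\alpha-1)$.

The off-diagonal entry vanishes exactly when $K=\sinh\beta$. This fails at $\tau=0$ and $\tau=B$, and in between it is (6). The left side of (6) runs from $0$ to $\infty$. It is strictly increasing, because its derivative in $\tau$ is

$$\omega\Big(\cosh\alpha\coth\beta+\frac{\sinh\alpha}{\sinh^2\beta}+m\sinh\alpha\Big)>\omega(\cosh\alpha-\sinh\alpha)>0.$$

At the root, $\Gamma=\operatorname{diag}(\kappa/\lambda,\lambda)$, and the traceless part of $e^{cB}\Gamma$ is

$$-\sinh\beta\,(N_++N_-)=\frac{2c}{\omega}\sinh\beta\,\operatorname{diag}(-1,1).$$

Comparing half the difference of the diagonal entries gives (7). □

*Proof of Theorem 3.* At $r=1$, the claim follows from Theorem 2. For any schedule, (3) and the arithmetic–geometric mean inequality give

$$\mathcal R\ \ge\ \tfrac12\Big(\frac\kappa\lambda+\varepsilon\lambda\Big)\ \ge\ \sqrt{\varepsilon\kappa},$$

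with equality throughout if $f\perp g$ and $\lambda=r^{-1/2}$.

Let $\tau(\gamma)$ be the switch time in Lemma 5, and let $\lambda(\gamma)$ be the corresponding value of $\lambda$. If $\gamma_n\to\gamma\in(0,h]$, every limit point of $\tau(\gamma_n)$ makes the columns orthogonal at $\gamma$, and so equals $\tau(\gamma)$. Thus $\tau(\gamma)$ and $\lambda(\gamma)$ are continuous. Since $1<\lambda(\gamma)\le e^{2\gamma B}$, the function $\lambda$ takes every value in $(1,\lambda(h)]$. Two phases therefore attain the lower bound whenever $\lambda(h)^{-2}\le r<1$.

At $\gamma=h$ we have $\omega=1$ and $m=\cos2\phi$. Equation (6) then identifies $\tau(h)$ with $\tau_*$, and (7) gives $\lambda(h)^{-2}=r_0$. In particular $r_0<1$. Dividing $\mathcal R_{\rm bal}=\frac12(\kappa+\varepsilon)$ by $\sqrt{\varepsilon\kappa}$ gives the ratio in (5). □

**The example at $45^\circ$ and $B=2$.** Since $\sinh0.77>0.845>\tanh1.23$, we have $\tau_*<0.77$. Since $\sqrt2\sinh1.23>2.21>\sinh1.53$, it follows that $r_0<e^{2\sqrt2-3.06}<4/5$.
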